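# Slow Convergence Survives Branching, Cutting and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bound propagation on integer variables can take a number of steps proportional to the domain size $d$. Deciding its outcome is NP-complete, even for monotone inequalities with two variables each. Solvers therefore add stronger inferences: linear programming, cuts, branching, learning and congruences. We prove two lower bounds for such solvers. They need no complexity assumption, but do require that the solver introduce no new integer variables.

First, for every $\varepsilon>0$ there are monotone two-variable systems of size $\mathrm{polylog}(d)$ that propagation refutes in $d\cdot\mathrm{polylog}(d)$ steps, and on which every branch-and-cut refutation has at least $d^{1/2-\varepsilon}$ nodes. Arbitrary split disjunctions and split cuts are allowed.

Second, there are such systems with $n$ variables, at most $2n$ inequalities and $O(n^2)$-bit numbers on which a solver needs $2^{\Omega(n)}$ lemmas about integrality. This holds even if all Boolean, real and congruence reasoning is free, and each lemma may exclude a convex region described by $n/16$ linear forms.

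## 1. Introduction and Overview of the Main Results

A propagation engine narrows the bounds of the variables, one constraint at a time, until nothing changes or a domain becomes empty. On large domains this can be very slow. Bordeaux, Katsirelos, Narodytska, and Vardi (2011) explained why no general remedy had been found. Building on Lagarias (1985), they showed that deciding whether propagation fails is NP-complete for monotone systems with two variables per inequality (TVPI).

That explanation is conditional, and it does not say how much the inferences available in real solvers can save. We give unconditional answers for the same class of systems.

### 1.1 Slow Convergence and Its Remedies

Consider the system

$$2x-2y\ge 1,\qquad 2y-2x\ge -1,\qquad x,y\in[0,10^9].$$

Each round of propagation moves the bounds by one unit, so failure comes after hundreds of millions of rounds. The system has real solutions, so linear programming does not refute it. Yet one case distinction, $x-y\le0$ or $x-y\ge1$, refutes it at once. So does a computation modulo 2.

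Several remedies for slow convergence look for shortcuts of this kind. They combine and round inequalities (Jaffar, Maher, Stuckey, & Yap, 1994), maintain congruences (Leconte & Berstel, 2006), or jump to the real-valued fixpoint by linear programming (Belotti, Cafieri, Lee, & Liberti, 2010). Solvers also branch, and learn clauses from their failures (Ohrimenko, Stuckey, & Codish, 2009). One might hope that every long propagation has a shortcut made of such steps, and that only finding it is hard. We show that this is false.

### 1.2 Prior Lower Bounds

There are two natural ways to measure a shortcut.

**Q1:** How many steps does a refutation by branching and cutting need?

**Q2:** How often must integrality be invoked, if all other reasoning is free?

Work on Q1 has mostly concerned 0-1 programs.

- Pudlák (1997) proved exponential lower bounds for cutting planes, and Dash (2010) extended them to split cuts. Hrubeš and Pudlák (2017) and Fleming, Pankratov, Pitassi, and Robere (2017) treated random formulas.
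- Branching on arbitrary linear forms is also known as Stabbing Planes (Beame et al., 2018). Exponential bounds were first obtained for systems with exponentially many inequalities (Dadush & Tiwari, 2020; Dey, Dubey, & Molinaro, 2023).
- For systems of polynomial size, Fleming et al. (2021) handled branching with small coefficients, and Gläser and Pfetsch (2024) handled arbitrary coefficients. Both use simulations with a quasi-polynomial loss.

The bounds for systems of polynomial size can be transferred to TVPI systems by the encoding of Section 4.2. Those we know of then give only $d^{o(1)}$.

On Q2, Dash, Dobbs, Günlük, Nowicki, and Świrszcz (2014) constructed a lattice-free set that cannot be covered by fewer than exponentially many splits. It is given as the convex hull of exponentially many pieces. A recent preprint (arXiv:2612.38111) proves exponential bounds for resolution over cutting planes, on translations of formulas from which the Boolean bounds are omitted. We know of no such bound for systems that propagation refutes, or in the presence of congruences.

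### 1.3 Our Main Results

Both results concern monotone TVPI systems without integer solutions, which propagation refutes after at most $nd$ bound changes. Both concern reasoning on the given variables. In particular they do not cover bit-blasting.

- **Branching and cutting (Proposition 2).** For every fixed $\varepsilon>0$ there are systems of size $\mathrm{polylog}(d)$ whose branch-and-cut refutations all have at least $d^{1/2-\varepsilon}$ nodes. On these systems, an ideal choice of disjunctions and split cuts gives at best a roughly quadratic speed-up over naive propagation. The proof rests on a general criterion for branch-and-cut (Proposition 1) that avoids the quasi-polynomial loss.

- **Learning and congruences (Proposition 5).** There are explicit systems with $n=8k+3$ variables, at most $2n$ inequalities and $O(n^2)$-bit numbers that need $2^{k-\rho}$ integer lemmas of rank at most $\rho$. Branching, adding a split cut and rounding a bound to a residue class each use one lemma of rank 1.

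### 1.4 Outline

**Section 2** defines the systems and the two models of a solver. **Section 3** treats branching and cutting, and shows that large coefficients are not essential there. **Section 4** treats learning and congruences. **Section 5** concludes.

## 2. Formal Background

### 2.1 Linear Systems and Bound Propagation

A *system* $\mathcal Q$ consists of integer variables $z=(z_1,\dots,z_n)$, finite initial bounds, and inequalities $a\cdot z\ge c$ with integer data. Rational data are understood to be scaled. We write $d$ for the size of the largest domain, and $P(\mathcal Q)$ for the set of real solutions. Logarithms are in base 2.

**Definition 1 (Monotone TVPI)** *A system is monotone TVPI if every inequality has the form $az_i-bz_j\ge c$ with $a,b\ge0$.*

To propagate an inequality on $z_i$, we give the other variables their most favourable bounds, solve for $z_i$, and round. The following fact underlies the NP-hardness proof of Bordeaux et al. (2011).

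**Observation 1** *Suppose that every inequality of $\mathcal Q$ has at most one negative coefficient, and that $\mathcal Q$ has no integer solution. Then propagation fails after at most $nd$ bound changes.*

Indeed, every change removes a value, and at a non-empty fixpoint the vector of upper bounds would be a solution.

### 2.2 Branch-and-Cut Refutations

A *split* is a pair of inequalities $\pi\cdot z\le\pi_0$ and $\pi\cdot z\ge\pi_0+1$, with $\pi\in\mathbb Z^n$ and $\pi_0\in\mathbb Z$. These are its two *sides*. A *split cut* for a polyhedron is an inequality that is valid on its intersection with each side of some split. Chvátal–Gomory cuts, Gomory mixed-integer cuts and lift-and-project cuts are all split cuts.

**Definition 2 (Branch-and-Cut Refutation)** *A branch-and-cut refutation of $\mathcal Q$ is a finite tree whose nodes carry sets of inequalities. The root carries the inequalities and bounds of $\mathcal Q$. Every node is one of the following:*

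- *a branching node, whose two children each add one side of a split;*
- *a cut node, whose only child adds a split cut for the node's polyhedron;*
- *a leaf, whose inequalities have no real solution.*

There is no limit on the coefficients, or on the effort spent choosing the splits. A bound change made by propagation is a split cut. Observation 1 therefore gives refutations with at most $nd+1$ nodes.

### 2.3 Refutations by Integer Lemmas

The second model charges only for the steps that connect inequalities with integrality.

**Definition 3 (Integer Lemma)** *An integer lemma is a pair of disjoint sets $\Omega\subseteq\mathbb R^n$ and $\Lambda\subseteq\mathbb Z^n$ of one of two kinds.*

- *$\Omega=\{z: Az\in C\}$, where $A$ is an integer matrix with $\rho$ rows and $C\subseteq\mathbb R^\rho$ is convex. The set $\Lambda$ is defined by finitely many linear congruences with positive moduli. The lemma has rank $\rho$.*
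- *$\Omega$ is a rational hyperplane and $\Lambda=\mathbb Z^n\setminus\Omega$. The lemma has rank 1.*

*A set of lemmas refutes $\mathcal Q$ if the products $\Omega\times\Lambda$ cover $P(\mathcal Q)\times\mathbb Z^n$.*

To see what this captures, consider a solver that derives Boolean combinations of inequalities and congruences in $z$. Take $\xi\in P(\mathcal Q)$ and $\zeta\in\mathbb Z^n$. Evaluate every inequality at $\xi$ and every congruence at $\zeta$. The input is then true. Truth is preserved by propositional inferences, by inferences among inequalities that are valid over the reals, and by valid inferences among congruences. A lemma, read as "not both $z\in\Omega$ and $z\in\Lambda$", is true unless $(\xi,\zeta)\in\Omega\times\Lambda$. So if the solver reaches a contradiction, the lemmas it used refute $\mathcal Q$.

**Example 1** *Each of the following steps uses one lemma.*

- *Branching on a split, or deriving cuts from it, uses $\Omega=\{\pi_0<\pi\cdot z<\pi_0+1\}$ and $\Lambda=\mathbb Z^n$.*
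- *Deducing $z_1\ge10$ from $z_1\ge7$ and $z_1\equiv0\pmod5$ uses $\Omega=\{7\le z_1<10\}$.*
- *Reading an equation as a congruence uses a lemma of the second kind.*
- *Calling a complete integer solver on inequalities in $\rho$ linear forms uses a lemma of rank $\rho$.*

A lemma is counted once, however often it is reused. Clause learning and restarts cost nothing.

## 3. Branching and Cutting

We describe the hard systems, prove a general lower bound criterion, and then apply it.

### 3.1 The Hard Systems

Fix an integer $c\ge4$ and let $d$ be large. Put

$$L=\lceil\log d\rceil,\qquad Q=L^c,\qquad m=4Q^2L,\qquad N_0=\lfloor\sqrt{d/33}\rfloor .$$

Choose primes $M,M'$ with $N_0<M<2N_0<M'<4N_0$. For $i\in1..m$ choose integers

$$a_i\in[M,2M),\quad b_i\in[0,M),\quad a_i'\in[M',2M'),\quad b_i'\in[0,M')$$

uniformly and independently. The variables are $t,u_1,v_1,\dots,u_m,v_m$, all with domain $[0,d-1]$. We use the abbreviations

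$$e_i=a_it+b_i-Mu_i,\qquad e_i'=M'v_i-a_i't+b_i'.$$

The system $\mathcal Q_d$ has three inequalities for each $i$:

$$e_i\le M-1,\qquad e_i'\le M'-1,\qquad \frac{e_i}{a_i}+\frac{e_i'}{a_i'}\ge\frac1Q. \tag{1}$$

In the third inequality $t$ cancels, and $u_i$ and $v_i$ have opposite signs. So $\mathcal Q_d$ is monotone TVPI. Its constraint graph consists of $m$ triangles sharing the vertex $t$.

**Observation 2** *With probability $1-o(1)$, $\mathcal Q_d$ has no integer solution.*

**Proof.** Let $h_i(t)=(a_it+b_i)\bmod M$ and $h_i'(t)=(b_i'-a_i't)\bmod M'$. In an integer solution, the first two inequalities of Eq. 1 give $e_i\le h_i(t)$ and $e_i'\le h_i'(t)$. The third therefore excludes $t$ whenever $h_i(t)<M/(2Q)$ and $h_i'(t)<M'/(2Q)$.

For fixed $t$ this happens with probability at least $1/(4Q^2)$, independently for each $i$. The probability that some $t$ is not excluded is at most $d\exp(-L)=o(1)$. $\square$

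### 3.2 A Lower Bound Criterion

Let $X$ and $Y$ be finite non-empty sets, whose elements we call *rows* and *columns*. Suppose that each pair $(x,y)$ is given an integer point of the form

$$z(x,y)=p(x)+q(y).$$

For a linear inequality $\ell$, let $T(\ell)$ be the set of pairs whose point violates $\ell$. Because the points are sums, the columns can be ordered, depending on $\ell$, so that every row of $T(\ell)$ is an initial segment.

**Definition 4 (Product Structure)** *Let $w,R,K$ be positive integers. A $(w,R,K)$ product structure for $\mathcal Q$ consists of such points, together with sets $A_i\subseteq X$ and $B_i\subseteq Y$ for $i\in1..m$, satisfying:*

- **(P1)** *For every inequality or initial bound $\ell$ of $\mathcal Q$, the set $T(\ell)$ is empty or lies in some $A_i\times B_i$.*
- **(P2)** *$|A_i|<|X|/R$ and $|B_i|<|Y|/R$ for all $i$.*
- **(P3)** *Any $w$ sets $A_i$ with distinct indices have at most $K$ common elements. The same holds for the $B_i$.*

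**Proposition 1** *Let $\mathcal Q$ have $n$ variables and a $(w,R,K)$ product structure. Let $N=\min(|X|,|Y|)$ and assume $R\ge8w(1+\log N)$. Then every branch-and-cut refutation of $\mathcal Q$ has more than*

$$\frac{N}{6(2n+1)KR^{3w}}$$

*nodes.*

The proof borrows several ideas. The two-party view of an arbitrary system is that of Hrubeš and Pudlák (2017) and Fleming et al. (2017). Deleting a few rows and columns per inequality is bottleneck counting (Haken & Cook, 1999; Sokolov, 2024). Our good rectangles resemble the structured rectangles of Garg, Göös, Kamath, and Sokolov (2020). Recursion on smaller subtrees appears in Fleming et al. (2021) and Gläser and Pfetsch (2024).

The new ingredient is a weight on rectangles. It ensures that the factor $R^{O(w)}$ is paid once overall, and not at every level of the recursion. Throughout the proof we put

$$\eta=w/R\le1/8,\qquad \mu_0=2KR^{3w}.$$

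#### 3.2.1 Good Rectangles and Narrow Inequalities

For non-empty $X'\subseteq X$, let $\mathrm{core}(X')=\{i:X'\subseteq A_i\}$. We call $X'$ *spread* if $|\mathrm{core}(X')|<w$ and $|X'\cap A_i|<|X'|/R$ for every $i$ outside the core. For sets of columns we use the $B_i$ in the same way.

A rectangle $X'\times Y'$ is *good* if both sides are spread and their cores are disjoint. Its *weight* is

$$\min(|X'|,|Y'|)\cdot R^{|\mathrm{core}(X')|+|\mathrm{core}(Y')|}.$$

By (P2), $X\times Y$ is good and has weight $N$.

**Lemma 1** *Let $Z$ be a set of rows, or a set of columns, with $|Z|>KR^w$. Let $J\subseteq\mathrm{core}(Z)$ with $|J|\le w$. Then $Z$ has a spread subset $Z'$ with $|Z'|R^{|\mathrm{core}(Z')|}\ge|Z|R^{|J|}$.*

**Proof.** We treat rows. Choose a non-empty $Z'\subseteq Z$ that maximizes $|Z'|R^{\min(w,|\mathrm{core}(Z')|)}$ and, subject to this, is smallest. The maximum is at least $|Z|R^{|J|}>KR^w$, so (P3) gives $|\mathrm{core}(Z')|<w$. If $|Z'\cap A_i|\ge|Z'|/R$ for some $i$ outside the core, then $Z'\cap A_i$ would be a smaller maximizer. $\square$

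An inequality $\ell$ is *$h$-narrow* on $X^\circ\times Y^\circ$ if every $x\in X^\circ$ has a set $I$ of at most $h$ indices such that

$$x\in\bigcap_{i\in I}A_i\qquad\text{and}\qquad\{y\in Y^\circ:(x,y)\in T(\ell)\}\subseteq\bigcup_{i\in I}B_i .$$

Narrowness passes to subrectangles. By (P1), the inequalities and bounds of $\mathcal Q$ are 1-narrow on $X\times Y$.

**Lemma 2** *Let $X'\times Y'$ be good. Let $X^\circ\subseteq X'$ and $Y^\circ\subseteq Y'$ satisfy $|X^\circ|\ge2\eta|X'|$ and $|Y^\circ|\ge2\eta|Y'|$. An inequality violated on all of $X^\circ\times Y^\circ$ is not $2w$-narrow there.*

**Proof.** The cores are disjoint, so the sets $A_i$ with $i\in\mathrm{core}(Y')$ cover fewer than $\eta|X'|$ rows of $X'$. Take $x\in X^\circ$ outside them. Any set $I$ with $x\in\bigcap_{i\in I}A_i$ avoids $\mathrm{core}(Y')$. If $|I|\le2w$, the corresponding $B_i$ cover fewer than $2\eta|Y'|$ columns of $Y'$, so they do not cover $Y^\circ$. $\square$

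#### 3.2.2 Making an Inequality Narrow

**Lemma 3** *Let $X'\times Y'$ be good, let $k=|\mathrm{core}(X')|+|\mathrm{core}(Y')|$, and let $X^\circ\times Y^\circ\subseteq X'\times Y'$. Let $\mu\ge\mu_0$, and suppose that $T(\ell)\cap(X^\circ\times Y^\circ)$ contains no good rectangle of weight at least $\mu$. Then $\ell$ becomes $w$-narrow after deleting from $X^\circ\times Y^\circ$ at most $(1+4\eta)\mu R^{-k}$ rows and at most as many columns.*

**Proof.** Order the columns so that the rows of $T(\ell)$ are initial segments, and put $k'=|\mathrm{core}(Y')|$. We build a tree of index sets $J$ with $|J|\le w$, whose root is $\mathrm{core}(X')$. All sets below refer to the original $X^\circ$ and $Y^\circ$. At node $J$, let

$$A_J=X^\circ\cap\bigcap_{i\in J}A_i,\qquad \tau=\mu R^{-|J|-k'}\ge2KR^w .$$

If $|J|=w$, we delete the rows of $A_J$, of which there are at most $K$. The node is then a leaf.

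If $|J|<w$, let $C$ consist of the first $\lceil\tau\rceil$ columns of $Y^\circ\setminus\bigcup_{i\in J}B_i$. We delete $C$. If fewer than $\lceil\tau\rceil$ such columns exist, $C$ consists of all of them and the node is a leaf.

Otherwise Lemma 1 gives a spread set $C'\subseteq C$ with $|C'|R^{|\mathrm{core}(C')|}\ge\tau R^{k'}$. Its core contains $\mathrm{core}(Y')$ and is disjoint from $J$. The children of $J$ are the sets $J\cup\{i\}$ for $i\in\mathrm{core}(C')$. We also delete the rows in

$$E=\{x\in A_J:\ \{x\}\times C\subseteq T(\ell),\text{ and }x\notin A_i\text{ for all }i\in\mathrm{core}(C')\}.$$

*The set $E$ is small.* Suppose $|E|\ge\tau$. Lemma 1 gives a spread $E'\subseteq E$ with $|E'|R^{|\mathrm{core}(E')|}\ge\tau R^{|J|}$. Its core contains $J$ and is disjoint from $\mathrm{core}(C')$. Thus $E'\times C'$ is a good rectangle inside $T(\ell)$, of weight at least $\tau R^{|J|+k'}=\mu$. This contradicts the hypothesis, so $|E|<\tau$.

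*Few rows and columns are deleted.* Each node deletes at most $\lceil\tau\rceil\le(1+\eta)\tau$ of each. At depth $h$ there are at most $w^h$ nodes, and $\tau=\mu R^{-k-h}$. The total is at most

$$(1+\eta)\mu R^{-k}\sum_{h\ge0}\eta^h\le(1+4\eta)\mu R^{-k}.$$

*The inequality becomes narrow.* Take a surviving row $x$ and walk down from the root, keeping $x\in A_J$. Since $x$ survives, we always have $|J|<w$.

If $|C|<\lceil\tau\rceil$ or $\{x\}\times C\not\subseteq T(\ell)$, then every violating column of $x$ in $Y^\circ$ lies in $C$ or in $\bigcup_{i\in J}B_i$. As $C$ was deleted, $I=J$ is the required set. Otherwise, since $x\notin E$, we have $x\in A_i$ for some $i\in\mathrm{core}(C')$, and we move to that child. The walk ends because $|J|$ increases. $\square$

#### 3.2.3 Proof of Proposition 1

Let $\gamma=(1+4\eta)/(1-2\eta)$ and $f(S)=(2n+1)\mu_0\,S\,\gamma^{1+\log S}$. We prove the following by induction on $S$.

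> If a subtree of the refutation has $S$ nodes, and all inequalities at its root are $w$-narrow on a good rectangle $X'\times Y'$, then this rectangle has weight less than $f(S)$.

Suppose that the weight is at least $f(S)$, and let $k$ be the sum of the two core sizes. Walk from the root of the subtree to a leaf, always entering a child with the largest subtree. Starting from $X'\times Y'$, we maintain a subrectangle $X^\circ\times Y^\circ$ on which all current inequalities are $w$-narrow. When we apply Lemma 3 with parameter $\mu$, we say that we *spend* $\mu$.

*Merging.* Suppose that $\ell_1,\ell_2$ are $w$-narrow and $T(\ell)\subseteq T(\ell_1)\cup T(\ell_2)$. Then $\ell$ is $2w$-narrow. By Lemma 2, $T(\ell)\cap(X^\circ\times Y^\circ)$ contains no good rectangle. Spending $\mu_0$ therefore makes $\ell$ $w$-narrow. In particular, a non-negative combination of at most $n+1$ current inequalities can be made $w$-narrow by spending at most $n\mu_0$.

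*Cut nodes.* Let the cut $\ell$ come from a split with sides $H_1,H_2$. For $j=1,2$, the current inequalities, $H_j$ and the negation of $\ell$ have no common real solution. By Helly's theorem and Farkas' lemma, some non-negative combination $\ell_j$ of at most $n+1$ current inequalities implies $\ell$ on $H_j$. Every integer point lies in $H_1$ or $H_2$, so $T(\ell)\subseteq T(\ell_1)\cup T(\ell_2)$. We spend at most $(2n+1)\mu_0$.

*Branching nodes.* Let $\ell$ be the side that we enter. Let $\ell'$ be the other side, whose subtree has $S'\le S/2$ nodes. Every point indexed by $T(\ell)$ satisfies $\ell'$. So on a good rectangle inside $T(\ell)\cap(X^\circ\times Y^\circ)$, all inequalities of the other child are $w$-narrow. By induction, such a rectangle has weight less than $f(S')$. Spending $f(S')$ makes $\ell$ $w$-narrow.

*The leaf.* The inequality $0\ge1$ is a non-negative combination of at most $n+1$ current inequalities. We make it $w$-narrow by spending at most $n\mu_0$.

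The path and the subtrees hanging from it partition the $S$ nodes. Also $1+\log S'\le\log S$ for each of these subtrees. So we have spent at most $(2n+1)\mu_0S\gamma^{\log S}=f(S)/\gamma$. The numbers of deleted rows and columns are each at most

$$(1+4\eta)R^{-k}f(S)/\gamma=(1-2\eta)R^{-k}f(S)\le(1-2\eta)\min(|X'|,|Y'|).$$

At least a $2\eta$ fraction of each side remains. There $0\ge1$ is $w$-narrow and violated everywhere, contrary to Lemma 2. This completes the induction.

Applying the claim to the whole refutation and to $X\times Y$ gives $N<f(S)$. If $S>N$, the proposition holds trivially. Otherwise $\gamma\le1+8\eta$ gives $\gamma^{1+\log S}\le\exp(8\eta(1+\log N))<3$. Hence $N<6(2n+1)KR^{3w}S$. $\square$

### 3.3 The Lower Bound for Two Variables per Inequality

**Proposition 2** *For every $\varepsilon\in(0,1/2)$ and all sufficiently large $d$, there is a monotone TVPI system without integer solutions such that:*

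- *it has $(\log d)^{O(1/\varepsilon)}$ variables and inequalities, $O(\log d)$-bit numbers, and domains $[0,d-1]$;*
- *every branch-and-cut refutation of it has at least $d^{1/2-\varepsilon}$ nodes.*

*The system $\mathcal Q_d$ with $c=\lceil19/\varepsilon\rceil$ has these properties with probability $1-o(1)$.*

**Proof.** By Observation 2, only the lower bound remains. Let $X=\{0,\dots,M-1\}$ and $Y=\{0,\dots,M'-1\}$. Define $z(x,y)$ by

$$t=M'x+My,\qquad u_i=\left\lfloor\frac{a_iM'x+b_i}{M}\right\rfloor+a_iy,\qquad v_i=a_i'x+\left\lceil\frac{a_i'My-b_i'}{M'}\right\rceil .$$

Every coordinate is a function of $x$ plus a function of $y$. All coordinates lie in $[0,2t]\subseteq[0,d-1]$. At this point $e_i=h_i(M'x)$ and $e_i'=h_i'(My)$, so the first two inequalities of Eq. 1 hold. Put

$$A_i=\{x:h_i(M'x)<2M/Q\},\qquad B_i=\{y:h_i'(My)<2M'/Q\}.$$

Since $e_i,e_i'\ge0$, the third inequality can fail only on $A_i\times B_i$. This proves (P1).

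We take

$$R=L^3,\qquad K=Qm^4,\qquad w=2\left\lceil L/\log(Q/6)\right\rceil,$$

and check (P2) and (P3) for rows. The argument for columns is the same. Let $\theta=\lceil2M/Q\rceil/M$, so that $2/Q\le\theta\le3/Q$.

With probability $1-o(1)$ no $a_i$ equals $M$. Each map $x\mapsto h_i(M'x)$ is then a permutation, so $|A_i|=\theta M<M/R$. This gives (P2).

For (P3), the events $x\in A_i$ for fixed $i$ are pairwise independent and have probability $\theta$. For a fixed set $Z$ with $|Z|>K$, Chebyshev's inequality gives

$$\Pr\big[\,|Z\cap A_i|>6|Z|/Q\,\big]\le\frac1{\theta|Z|}\le m^{-4}.$$

Fix $w$ indices and intersect their sets one at a time, starting from $X$. Suppose that more than $K$ rows remain. Since $(6/Q)^{w/2}M<1$, at least $w/2$ of the steps kept more than a $6/Q$ fraction of a set larger than $K$. The $A_i$ are independent, so this has probability at most $2^wm^{-2w}$. A union bound over at most $m^w$ choices of indices gives $(2/m)^w=o(1)$.

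For large $d$ we have $R\ge8w(1+\log M)$, so Proposition 1 applies. Here $N=M=\Theta(\sqrt d)$, both $n$ and $K$ are polylogarithmic in $d$, and

$$R^{3w}=2^{9w\log L}=d^{18/c+o(1)}.$$

The number of nodes is at least $d^{1/2-18/c-o(1)}\ge d^{1/2-\varepsilon}$. $\square$

### 3.4 A Comment on Small Coefficients

The system $\mathcal Q_d$ has large coefficients. They can be removed if we allow three variables per inequality.

**Proposition 3** *For every $\varepsilon>0$ and infinitely many $d$, there is a system of size $\mathrm{polylog}(d)$ with domains of size at most $d$, at most three variables per inequality, and non-zero coefficients in $\{\pm1,\pm2\}$, which propagation refutes but whose branch-and-cut refutations have at least $d^{1/4-\varepsilon}$ nodes.*

**Proof.** We may assume $\varepsilon<1/4$. Start from the system $\mathcal Q_{d_0}$ of Proposition 2. Rewrite each inequality $az_i-bz_j\ge g$ as

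$$2^\kappa z_j\le az_i+(2^\kappa-b)z_j-g,\qquad \kappa=\lceil\log b\rceil .$$

Introduce variables for the multiples of $z_i$ and $z_j$ by powers of two, using pairs of inequalities $r'\le2r$ and $2r\le r'$. Accumulate the right-hand side from the binary expansions of its coefficients, using inequalities $s'\le s+r$. Domains of size $d=d_0^{2+o(1)}$ hold the exact values of all multiples and partial sums.

The new system implies the old one, and each of its inequalities has at most one negative coefficient. Propagation refutes it by Observation 1.

Now replace each new variable by its exact value, which is an integer linear form in the old variables. This maps real solutions of the old system to real solutions of the new one. It also turns splits into splits and split cuts into split cuts. Any refutation of the new system thus yields a refutation of $\mathcal Q_{d_0}$ with the same number of nodes. $\square$

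## 4. Learning and Congruences

Section 3 uses the tree shape of the refutation, which clause learning destroys. We now turn to Definition 3, which assumes nothing about how lemmas are combined. We need the flatness theorem.

**Theorem 1** *(Kannan & Lovász, 1988) There is a constant $c_0$ with the following property. Let a bounded convex set in $\mathbb R^\rho$ be disjoint from a translate of a full-rank lattice $\Gamma$. Then some non-zero linear form $g$ with $g(\Gamma)\subseteq\mathbb Z$ varies by at most $c_0\rho^2$ on the set.*

### 4.1 A System with Many Flat Directions

Like Dash et al. (2014), we place over each vertex of a cube a region that is flat in a direction of its own. We do this with linearly many inequalities, and leave enough slack to defeat congruences.

Let $W=4^k$, $G=6kW$ and $D=2GW$. The system $\mathcal R_k$ has variables $y_0$ and $s_i,x_i,y_i,y_i'$ for $i\in1..k$, all with domain $[0,D]$. Its $4k+2$ inequalities are

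$$\begin{aligned}
|x_i-Gy_i|&\le W+Ds_i &&(i\in1..k),\\
|x_i-Gy_i'|&\le W+D(1-s_i) &&(i\in1..k),\\
\Big|\sum_i x_i-Gy_0-G/2\Big|&\le kW .
\end{aligned}\tag{2}$$

Thus each $x_i$ is near a multiple of $G$, and $s_i$ selects the variable that witnesses this. The sum of the $x_i$ is required to be far from every multiple of $G$.

For $s\in\{0,1\}^k$, let $y_i^s$ denote $y_i$ if $s_i=0$ and $y_i'$ if $s_i=1$. Define the linear form

$$\sigma_s=\sum_i y_i^s-y_0 .$$

**Observation 3** *The system $\mathcal R_k$ has no integer solution.*

**Proof.** In an integer solution, the second line of Eq. 2 forces $s\in\{0,1\}^k$. Then $|x_i-Gy_i^s|\le W$ for all $i$. The last line gives $|G\sigma_s-G/2|\le2kW<G/2$, which no integer $\sigma_s$ satisfies. $\square$

### 4.2 Encoding with Two Variables per Inequality

We pack all variables into the digits of one integer, in the spirit of Lagarias (1985). It matters here that the encoding is linear and preserves real solutions.

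**Proposition 4** *Let $\mathcal R$ have variables $z_0,\dots,z_{p-1}\in[0,D]$ and inequalities $a_i\cdot z\le b_i$ for $i\in1..m$, and suppose it has no integer solution. Let $B\ge2D$ be an integer with $B\ge8(1+|b_i|+D\|a_i\|_1)$ for all $i$.*

*Then there is a monotone TVPI system $\mathcal Q$ without integer solutions that has $p+m$ variables, $2(p+m)$ inequalities and $O(p\log B)$-bit numbers. Moreover, some linear map $\varphi$ with an integer matrix sends $P(\mathcal R)$ into $P(\mathcal Q)$.*

**Proof.** The variables are $q_0,\dots,q_{p-1}$ and $v_1,\dots,v_m$, with domains $[-B^p,B^p]$. Put $q_p=0$ and $\alpha_i=\sum_ja_{ij}B^{-j}$. The inequalities are

$$0\le q_j-Bq_{j+1}\le D,\qquad -B/4\le\alpha_iq_0-Bv_i\le b_i+1/2. \tag{3}$$

They are monotone TVPI once we replace $v_i$ by $-v_i$ wherever $\alpha_i<0$.

The substitution $z_j=q_j-Bq_{j+1}$ is invertible over the integers and gives $q_0=\sum_lB^lz_l$. Separating the terms with $l>j$, $l=j$ and $l<j$, we obtain

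$$\alpha_iq_0=B\,F_i(z)+a_i\cdot z+\delta_i(z),\qquad F_i(z)=\sum_{l>j}a_{ij}z_lB^{l-j-1}.$$

The form $F_i$ has integer coefficients. On $[0,D]^p$ we have $|a_i\cdot z|\le B/8$ and $|\delta_i(z)|\le D\|a_i\|_1/(B-1)\le1/4$.

Define $\varphi(z)$ by the substitution together with $v_i=F_i(z)$. For $z\in P(\mathcal R)$, these estimates show that $\varphi(z)$ satisfies Eq. 3. Its coordinates are at most $B^p$ in absolute value.

Conversely, an integer solution of Eq. 3 gives an integer point $z\in[0,D]^p$ with

$$|B(F_i(z)-v_i)|\le B/4+B/8+1/4<B.$$

Hence $v_i=F_i(z)$, and so $a_i\cdot z\le b_i+3/4$. Then $z$ solves $\mathcal R$, a contradiction. $\square$

### 4.3 The Lower Bound

**Proposition 5** *For every sufficiently large $k$ there is an explicit monotone TVPI system without integer solutions that has $n=8k+3$ variables, $2n$ inequalities and $O(n^2)$-bit numbers, with the following property. For $1\le\rho\le k$, every set of integer lemmas of rank at most $\rho$ that refutes it has at least $2^{k-\rho}$ members.*

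**Proof.** Apply Proposition 4 to $\mathcal R_k$ with $B=2^{O(k)}$, obtaining $\mathcal Q$ and $\varphi$. For $s\in\{0,1\}^k$, let $\varphi_s:\mathbb R^{3k+1}\to\mathbb R^n$ be obtained from $\varphi$ by fixing the selectors to $s$. These integer affine maps have a common linear part $\Phi$.

*A random pair.* Choose $s$ uniformly. Choose $3k$ parameters $y_i,y_i',r_i$ uniformly and independently in $1..W$. Define $\zeta\in\mathbb Z^{3k+1}$ by these values of $y_i,y_i'$ together with

$$x_i=Gy_i^s+r_i,\qquad y_0=\sum_iy_i^s .$$

Obtain $\xi$ from $\zeta$ by decreasing $y_0$ by $1/2$. Then $(s,\xi)\in P(\mathcal R_k)$, so

$$(\varphi_s(\xi),\varphi_s(\zeta))\in P(\mathcal Q)\times\mathbb Z^n .$$

It suffices to show that each lemma $(\Omega,\Lambda)$ covers this pair with probability at most $2^{\rho-k}$.

For fixed $s$, the map from the parameters to $\zeta$ extends to a linear bijection from $\mathbb R^{3k}$ onto the hyperplane $\sigma_s=0$. This has the following consequence.

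> $(*)$ If a linear form $g$ is not a multiple of $\sigma_s$, then $g(\zeta)$ has a non-zero coefficient on some parameter.

*Lemmas of the first kind.* Let $\Omega=\{z:Az\in C\}$, and let $V$ be the row space of $A\Phi$. It has dimension at most $\rho$ and does not depend on $s$.

The map $s\mapsto\sigma_s$ is affine and injective, and every $\sigma_s$ has coefficient $-1$ on $y_0$. So the vectors $s$ with $\sigma_s\in V$ lie in an affine space of dimension at most $\rho-1$. Such a space contains at most $2^{\rho-1}$ vertices of the cube. Hence

$$\Pr[\sigma_s\in V]\le2^{\rho-1-k}.$$

Now fix $s$ with $\sigma_s\notin V$. The sets $\Omega_s=\varphi_s^{-1}(\Omega)$ and $\Lambda_s=\mathbb Z^{3k+1}\cap\varphi_s^{-1}(\Lambda)$ are disjoint. If either is empty, the pair is not covered.

Otherwise $\Lambda_s$ is a coset of a finite-index subgroup $\Gamma$ of $\mathbb Z^{3k+1}$. The set $\Omega_s$ is convex and invariant under translation by $V^\perp$. In particular $V\ne\{0\}$, since $\Omega_s$ is not the whole space.

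Project along the rational subspace $V^\perp$. The image of $\Lambda_s$ is a translate of a full-rank lattice, and it avoids the image of $\Omega_s$. By Theorem 1 there is a non-zero $g\in V$ with $g(\Gamma)\subseteq\mathbb Z$ that varies by at most $c_0\rho^2$ on $\Omega_s\cap[0,D]^{3k+1}$.

The form $g$ is not a multiple of $\sigma_s$. Take the parameter given by $(*)$ and fix all the others. Among the $W$ values of this parameter, consider those for which $\zeta\in\Lambda_s$. Their values of $g(\zeta)$ differ by non-zero integers. So do their values of $g(\xi)$, because $\xi-\zeta$ is constant. At most $c_0\rho^2+1$ of them can therefore have $\xi\in\Omega_s$.

For large $k$, the lemma thus covers the pair with probability at most

$$2^{\rho-1-k}+\frac{c_0k^2+1}{4^k}\le2^{\rho-k}.$$

*Lemmas of the second kind.* Let $\Omega=\{a\cdot z=b\}$ and $g=a\Phi$. If $g=0$, the two points of the pair are both in $\Omega$ or both outside it, so the pair is not covered. Otherwise $g$ is a multiple of $\sigma_s$ for at most one $s$. For every other $s$, $(*)$ shows that $\varphi_s(\xi)\in\Omega$ has probability at most $1/W$. The total is at most $2^{-k}+4^{-k}\le2^{\rho-k}$. $\square$

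Taking $\rho=1$, every refutation based on splits needs $2^{k-1}$ different splits. This includes branch-and-cut, and resolution over cutting planes with unbounded coefficients. The dependence on $n$ is optimal up to a logarithmic factor in the exponent, because repeated use of Theorem 1 refutes any infeasible system with $2^{O(n\log n)}$ splits.

## 5. Conclusion

The NP-completeness of bound propagation shows that, unless P = NP, its outcome cannot always be found quickly. We have shown unconditionally that for branching, cutting, learning and congruence reasoning on the given variables, a short derivation of that outcome need not exist. This already happens for monotone inequalities in two variables. For branch-and-cut, the cost remains a fixed power of the domain size.

Three questions remain open.

- The worst-case exponent for branch-and-cut on these systems lies between $1/2$ and $1$. We have not shown that naive propagation is optimal.
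- As a function of $d$, the bound of Proposition 5 is only $2^{\Omega(\sqrt{\log d})}$. We do not know whether solvers that learn clauses over arbitrary inequalities need $d^{\Omega(1)}$ steps.
- Neither bound applies to solvers that create integer variables for digits or quotients. We do not know whether this ability gives short refutations of the systems $\mathcal Q_d$.
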